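# Stationary Directions Suffice: Near-Optimal Ownership Verification against Surrogates of Bounded Rank and Roughness

Claude

*Autonomous unpublished manuscript*

## Abstract

Are stationary points the right evidence that an embedding model was copied, or could another fingerprint or watermark do better? We answer this for surrogates whose outputs can be decoded into an approximation of the victim with bounded error and bounded roughness (mean squared Jacobian). We allow any training procedure with bounded embeddings, and any distribution on graphs of bounded size whose real features are jittered by Laplace noise. Our verifier sees only the suspect's stationary directions at polynomially many random inputs, and it detects every surrogate of Jacobian rank at most $k$. Its worst-case false-positive rate is, up to an arbitrarily small term, no larger than that of *any* verifier that detects surrogates with $k+8$ output coordinates and marginally larger error and roughness. The competitor may have white-box access, unlimited computation and a watermark key. We make no assumption about how independent models behave. The verifier is efficient in queries, but not in time. For rotation-invariant training with Gaussian features, we also give a closed-form test, whose threshold is asymptotically sharp for linear victims.

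## 1 Introduction

The owner of a graph neural network (GNN) suspects that a rival's embedding service was distilled from hers. Comparing outputs may prove little, because the rival can pass the stolen embeddings through an invertible map before releasing them.

Nandakumar and Chakrabarti [1] observed that such a map cannot hide the input directions in which an embedding is stationary. Their method, CopyCop, samples stationary points of the victim and checks them on the suspect. Its guarantee covers bi-Lipschitz transformations and reconstruction errors much smaller than the probing step. It also assumes that a fixed fraction of the victim's stationary points are ordinary points for every independent model.

Two questions remain. First, that assumption fails if training always reaches the same function, and models trained on one task may agree to any intermediate degree. What can be guaranteed for a given training procedure? Second, stationary directions discard the embeddings themselves and all magnitudes of change. How much evidence is lost?

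### 1.1 Our Contributions

We show that essentially none is lost, for the class of surrogates in Definition 3.1.

**A near-optimal verifier for every training procedure (Theorem 3.12).** A training procedure has an unavoidable false-positive rate: the largest probability with which one fixed model happens to be a surrogate of the trained victim. For bounded victims and jittered features, we detect all surrogates of rank at most $k$ while matching this rate. The comparison gives up eight output coordinates and an arbitrarily small slack. The queries are independent random inputs that do not depend on the victim.

**A realization theorem (Theorem 3.10).** Locally averaging the Jacobian row-space projections of a rank-$k$ model gives a matrix field with trace at most $k$. These fields lie in a convex set, which limits how smoothly a victim can be decoded. We prove that this limit is attained: up to a small regularization, every field in the set is realized by one model with $k+8$ outputs, simultaneously for all smooth victims.

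**A closed-form test (Theorem 3.6).** Suppose a block of $D$ features per node is Gaussian, and training is invariant under its rotations. Then a simple statistic has false-positive rate $e^{-\Omega(k)}$. It detects rank-$k$ surrogates whose error is below the victim's linear dependence on the block and whose relative roughness is below about $D/k$. For linear victims, no verifier works above $D/(k-8)$.

The main idea is to use the stationary directions of the *suspect*. The victim's own stationary points cannot suffice in our setting. Indeed, the model $(M,tM')$ contains the victim $M$ exactly, yet for large $t$ CopyCop scores it like the unrelated model $M'$. The suspect's directions instead give a point in a convex set, and a perceptron-type algorithm can exploit convexity with few queries.

Section 2 reviews earlier work, Section 3 develops the method, and Section 4 discusses its limits. The proofs are in the Appendix.

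## 2 Related Work

**Watermarks and fingerprints:** PreGIP [2] watermarks GNNs during pretraining, and GrOVe [3] compares their embeddings directly. Dataset inference [4] uses an encoder's behavior on private training data. Bradshaw [5] fingerprints a model by its level sets along group orbits. CREDIT [6] thresholds an estimate of mutual information, with error bounds that depend on the gap between the true information and the threshold. Zhu et al. [7] obtain exact $p$-values from model weights and symmetries of training. We use a symmetry similarly in Section 3.1, following Ng [8]. We know of no earlier result that compares one verifier with all others for an arbitrary training procedure.

**Low-rank maps:** Narrow autoencoders can reconstruct inputs outside a small set if they vary quickly enough [9]. Our realization theorem gives the price in roughness. Its target is the harmonic-mean bound from the theory of composites [10]. The construction uses lamination [11], which has been used before to produce low-rank gradients [12], and the Federer–Fleming projection [13].

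**Sampling and boosting:** We obtain our laminate from Pareto order sampling [14] with adaptive thresholds [15, 16]. Lemma A.1 is modeled on Szegedy's optimality theorem for priority sampling [17], and we prove the form we need. The loop in Algorithm 1 follows the boosting proof of the regularity lemma [18] and the dimension-free Helly theorem [19].

## 3 Proposed Method

An input $x$ has a discrete part (the graph, the target node and any categorical features) and $m$ real features. For graphs of bounded size, the input space is $\mathcal X=\Omega\times\mathbb R^m$ with $\Omega$ finite. Shifts and derivatives act on the real features of all nodes, and distinct copies of $\mathbb R^m$ are at distance at least one. Inputs follow a distribution $\nu$ with a positive continuous density $p$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2(\nu)$ norm, and $J_f$ for the Jacobian of $f$.

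As in [1], we treat a GNN as a function and do not restrict its architecture. A *model* is a locally Lipschitz map $Z:\mathcal X\to\mathbb R^{d'}$. Its *width* is $d'$, and its *rank* is the essential supremum of $\operatorname{rank}J_Z$.

A *training procedure* is a distribution $\mu$ over victims $M\in L^2(\nu;\mathbb R^d)$. It includes all of the owner's private randomness, such as her data, initialization and watermark key. A suspect is *independent* if it is statistically independent of $M$.

**Definition 3.1 (Surrogate).** A model $Z$ is an $(\epsilon,R)$-surrogate of $M$ if there is a locally Lipschitz decoder $\psi:\mathbb R^{d'}\to\mathbb R^d$ such that $\hat h=\psi\circ Z$ satisfies
$$\|\hat h-M\|\le\epsilon,\qquad \mathcal E(\hat h):=\|J_{\hat h}\|^2\le R .$$
We call $\mathcal E(\hat h)$ the *roughness* of the reconstruction.

**Remark 3.2.** The error need not be small, and no quantitative bound is placed on $\psi$. The definition covers $\phi\circ\hat h$ for bi-Lipschitz $\phi$ of any distortion, even if the thief first concatenates $\hat h$ with other models. The roughness bound is also automatic when decoding tolerates noise. Suppose $|M|\le1$, $Z$ is $K$-Lipschitz, and some measurable decoder recovers $M$ with root mean squared error $\epsilon$ from $Z+N(0,s_0^2I)$. Then $Z$ is an $(\epsilon,(K\epsilon/s_0)^2)$-surrogate.

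**Definition 3.3 (Unavoidable false-positive rate).**
$$\alpha_k(\epsilon,R)=\sup_{Z\text{ of width }k}\ \Pr_{M\sim\mu}\big[Z\text{ is an }(\epsilon,R)\text{-surrogate of }M\big].$$

A fixed model is independent of $M$. So if a verifier flags each $(\epsilon,R)$-surrogate of width $k$ with probability at least $1-\beta$, its worst-case false-positive rate is at least $(1-\beta)\alpha_k(\epsilon,R)$. This holds whatever the verifier knows or computes.

**What our verifier sees:** At an input $x$, it receives an orthogonal projection $P(x)$ of rank at most $k$, measurable in $x$.

- With exact derivatives, $P(x)$ projects onto the row space of $J_Z(x)$, so its kernel consists of the stationary directions. If that row space has dimension above $k$, we set $P(x)=0$.
- With output queries only, we form the forward-difference Jacobian from $m+1$ queries with step $\delta$. Then $P(x)$ projects onto its top $k$ right singular vectors.

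We call $\|J_{\hat h}(I-P)\|^2$ the *leakage*.

**Lemma 3.4.** *Let $Z$ have rank at most $k$, and let $\hat h=\psi\circ Z$. With exact derivatives, the leakage is zero. Suppose instead that $Z$ and $\psi$ are Lipschitz and every answer is within $\epsilon_0$ of $Z$. Then the finite-difference leakage tends to zero as $\delta\to0$ and $\epsilon_0/\delta\to0$.*

For a Lipschitz victim, taking $Z=\phi\circ M$ recovers the regime of [1], where $\phi$ is bi-Lipschitz and a possibly discontinuous reconstruction has uniform error $o(\delta)$.

We begin with a symmetric case, where the test is explicit.

### 3.1 The Isotropic Case

**Assumption 3.5 (Isotropy).** (a) Each of the $n$ nodes has a block of $D\ge n$ features. Under $\nu$, these form a standard Gaussian matrix $Y\in\mathbb R^{n\times D}$, independent of the rest of the input. (b) For each orthogonal $O$, replacing $Y$ by $YO$ inside the victim leaves $\mu$ unchanged.

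Ordinary training gives (b) when the block is uninformative. Suppose the private training inputs satisfy (a), with $Y$ also independent of the labels. Suppose the GNN reads $Y$ only through products $YW$, where $W$ starts with i.i.d. centered Gaussian entries and is trained by SGD. Replacing the training blocks by $YO^\top$ and the initial $W$ by $OW$ preserves their joint law. It also turns every iterate $W_t$ into $OW_t$, which proves (b).

Let $F=\mathbb E[M(x)\operatorname{vec}(Y)^\top]$, padded with zero columns to size $d\times m$, and let $w=|F|$. Fix $\Lambda\ge1$ and $\eta\in(0,1)$. Draw $x_1,\dots,x_\ell$ from $\nu$, and flag the suspect if $w>0$ and
$$\hat q:=\frac1\ell\sum_{j=1}^{\ell}\frac{|FP(x_j)|^2}{w^2}\ \ge\ \frac{1-\eta}{\Lambda}.$$

**Theorem 3.6.** *Under Assumption 3.5, with exact derivatives:*

*(a) Every $(\epsilon,R)$-surrogate of rank at most $k$, with $\epsilon<w$ and $R\le\Lambda(w-\epsilon)^2$, is flagged with probability at least $1-e^{-\eta^2\ell/(2\Lambda)}$.*

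*(b) If $t:=(1-\eta)(\sqrt D-\sqrt n)^2/(k\Lambda)>1$, every independent suspect is flagged with probability at most $(te^{1-t})^{k/2}$.*

*(c) Let $n=1$, $x=Y$ and $M(x)=F_0Ox$, with $F_0$ fixed and $O$ Haar distributed. If $9\le k<D$, $0<\epsilon<w$ and $\Lambda>D/(k-8)$, then $\alpha_k(\epsilon,\Lambda(w-\epsilon)^2)=1$.*

For linear victims and large $k$, the best false-positive rate thus jumps from nearly zero to one at $\Lambda=(1+o(1))D/k$.

### 3.2 General Case

We now drop all symmetry.

**Assumption 3.7.** All victims satisfy $|M(x)|\le1$. For some $\sigma>0$, the density satisfies $p(x+z)\le e^{|z|_1/\sigma}p(x)$ for all $x,z$.

Any data distribution meets the second condition once independent Laplace noise of scale $\sigma$ is added to its real features. Error and roughness are then measured on the jittered inputs.

Fix an integer $1\le k<m$, and numbers $\epsilon\ge0$, $R>0$, $\eta\in(0,1/10]$ and $\beta\in(0,1)$. Put
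$$a=\frac{\eta k}{m},\qquad s=\eta\min\Big\{\frac\sigma m,\frac1{2\sqrt R}\Big\},\qquad L=\frac\pi s,\qquad \gamma=\eta R\Big(\frac aL\Big)^2 .$$
Let $\varrho$ be the density $\prod_i s^{-1}\cos^2(\pi z_i/2s)$ on $[-s,s]^m$. Define $Sf(x)=\mathbb E_{z\sim\varrho}f(x+z)$, and let $\mathcal G$ be the set of all $Sf$ with $f:\mathcal X\to\mathbb R^d$ measurable and $|f|\le1$.

**Definition 3.8.** Let $\mathcal A$ be the set of measurable fields of symmetric matrices with $0\preceq A(x)\preceq I$ and $\operatorname{tr}A(x)\le k$. We view it as a subset of $L^2(\nu)$, and write $\bar A=(1-\eta)A+aI$. For a positive definite field $C$ and a possible victim $H$, define
$$\mathcal E_C(g)=\mathbb E\operatorname{tr}\big(J_gC^{-1}J_g^\top\big),$$
$$V_H(A)=\inf\{\mathcal E_{\bar A}(g):g\in\mathcal G,\ \|g-H\|\le\epsilon+\eta\},$$
$$K_H=\{A\in\mathcal A:V_H(A)\le(1+4\eta)R\}.$$

Think of $A=SP$ as recording how often the suspect responds to each direction near $x$. A reconstruction can change only where the suspect does. To keep up with the victim it must change faster at those places, and $A^{-1}$ measures the cost.

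**Lemma 3.9.** *Under Assumption 3.7:*

*(a) $K_H$ is closed and convex. If $A\in\mathcal A$ is within $\gamma$ of $K_H$, then $V_H(A)\le(1+5\eta)R$.*

*(b) If $Z$ is an $(\epsilon,R)$-surrogate of $M$ with leakage at most $\eta aR$, then $SP\in K_M$.*

The lemma forgets that $P$ comes from a Jacobian, and it replaces projections by their averages. The next theorem shows that these relaxations cost at most eight coordinates. It does not need Assumption 3.7.

**Theorem 3.10 (Realization).** *Let $k\ge1$ be an integer. Let $C$ be a measurable field of symmetric matrices with trace at most $k$ and eigenvalues in a fixed compact subinterval of $(0,1)$. Let $\mathcal F$ be a family of maps $g:\mathcal X\to\mathbb R^d$ for which $|g|$, $|J_g|$ and the Lipschitz constant of $J_g$ are uniformly bounded. For every $\theta>0$, there is a single model $Z^*$ of width $k+8$ such that each $g\in\mathcal F$ has a decoder $\psi$ with*
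$$\|\psi\circ Z^*-g\|\le\theta,\qquad \mathcal E(\psi\circ Z^*)\le\mathcal E_C(g)+\theta .$$

One consequence is that the roughness bound in Definition 3.1 cannot be removed.

**Corollary 3.11.** *Under Assumption 3.7, suppose all victims are models of roughness at most $R_0$. Then $\alpha_{k+8}(\epsilon,R)=1$ whenever $\epsilon>0$ and $R>(m/k)R_0$.*

The field $SP$ may be far too complex to learn from few queries. Algorithm 1 instead finds a field $A$ that looks like $SP$ to most reruns of the owner's training. It examines the victim only after $A$ is fixed. Set
$$T=\lceil4k/\gamma^2\rceil,\qquad N=\lceil T/\beta\rceil,\qquad \ell=\big\lceil75k\gamma^{-2}\log(2T(N+1)/\beta)\big\rceil .$$

> **Algorithm 1 (General case).** *Input:* the victim $M$, samplers for $\mu$ and $\nu$, and access to $P$.
>
> Set $A=0$, and repeat the following at most $T$ times.
>
> 1. Draw fresh replicas $H_1,\dots,H_N\sim\mu$ and fresh pairs $(x_j,z_j)\sim\nu\times\varrho$ for $j\le\ell$. Query $P(x_j+z_j)$.
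> 2. For any $H$ with $K_H\ne\emptyset$, let $A+B_H$ be the point of $K_H$ nearest to $A$. Call $H$ *near* if $\|B_H\|\le\gamma$. Say that $H$ *passes* if it is not near and
> $$\frac1\ell\sum_j\big\langle B_H(x_j),\,P(x_j+z_j)-A(x_j)\big\rangle\ge\tfrac34\|B_H\|^2 .$$
> 3. If some replica $H_i$ passes, set $A\leftarrow A+B_{H_i}/2$ and start the next round.
> 4. Otherwise stop. Return *Surrogate* if $M$ is near or passes, and *Independent* if not.
>
> If no round stops, return *Independent*.

**Theorem 3.12 (Main theorem).** *Under Assumption 3.7, Algorithm 1 has the following properties for every training procedure $\mu$.*

*(a) For every victim, each $(\epsilon,R)$-surrogate with leakage at most $\eta aR$ is flagged with probability at least $1-\beta$. With exact derivatives, this includes all $(\epsilon,R)$-surrogates of rank at most $k$, of any width.*

*(b) Every independent suspect, of any width or rank, is flagged with probability at most*
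$$\alpha_{k+8}\big(\epsilon+2\eta,\ (1+6\eta)R\big)+\beta .$$

*(c) It queries $P$ at $O\big(k^2\gamma^{-4}\log(k/(\gamma\beta))\big)$ independent random inputs, where*
$$\gamma^{-1}=\pi^2\eta^{-5}(m/k)^2\max\{4,\ m^2/(R\sigma^2)\}.$$

The query bound does not depend on $\mu$, on $d$, on the suspect's width, or on the number of graph structures. It is logarithmic in $1/\beta$.

**Comparison with other verifiers:** Take any verifier that flags all $(\epsilon+2\eta,(1+6\eta)R)$-surrogates of width $k+8$ with probability at least $1-\beta$. Let $\alpha$ be its worst-case false-positive rate. By the observation after Definition 3.3, Algorithm 1 has false-positive rate at most $\alpha/(1-\beta)+\beta$. Since $\mu$ may include a watermarking step, this also applies to keyed watermark detectors. Algorithm 1 matches them without using the victim's key.

**Leaked queries:** The query distribution depends only on $\nu$ and $\varrho$. The queries therefore reveal nothing about which victim is being protected.

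## 4 Conclusions

For surrogates of bounded rank and roughness, and under Assumption 3.7, stationary directions at random inputs are essentially as informative as full access to the suspect. Whether independent models share the victim's stationary points need not be assumed. The only condition left is that $\alpha_{k+8}$ be small, and every verifier for that width needs the same condition.

The result has three main limits.

- Algorithm 1 retrains many replicas and solves infinite-dimensional convex programs, and its query polynomial has high degree. We have a practical test only in the isotropic case, and we report no experiments.
- Optimality is in the worst case over independent models and decoders. The models from Theorem 3.10 are intricate, and their decoders are badly conditioned. A verifier that may exclude them could do better.
- Features must be real-valued, and output noise must be small relative to a step $\delta$ that depends on the suspect.

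## References

[1] R. Nandakumar and D. Chakrabarti. CopyCop: Ownership verification for graph neural networks. arXiv:2605.05360, 2026.

[2] E. Dai, M. Lin and S. Wang. PreGIP: Watermarking the pretraining of graph neural networks for deep IP protection. KDD, 2025.

[3] A. Waheed, V. Duddu and N. Asokan. GrOVe: Ownership verification of graph neural networks using embeddings. arXiv:2304.08566, 2023.

[4] A. Dziedzic et al. Dataset inference for self-supervised models. arXiv:2209.09024, 2022.

[5] Z. P. Bradshaw. What your model threw away and why you'll want it back. arXiv:2607.13046, 2026.

[6] B. Shen, Z. Cheng, N. Z. Gong, F. Yao and Y. Dong. CREDIT: Certified ownership verification of deep neural networks against model extraction attacks. arXiv:2602.20419, 2026.

[7] S. Zhu, A. Ahmed, R. Kuditipudi and P. Liang. Independence tests for language models. ICML, 2025.

[8] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.

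[9] M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? arXiv:2310.02250, 2023.

[10] G. W. Milton. *The Theory of Composites.* Cambridge University Press, 2002.

[11] S. Müller and V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.*, 2003.

[12] D. Faraco, C. Mora-Corral and M. Oliva. Sobolev homeomorphisms with gradients of low rank via laminates. arXiv:1603.04047, 2016.

[13] H. Federer and W. H. Fleming. Normal and integral currents. *Ann. of Math.*, 1960.

[14] B. Rosén. On sampling with probability proportional to size. *J. Statist. Plann. Inference*, 1997.

[15] N. Duffield, C. Lund and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.

[16] D. Ting. Adaptive threshold sampling. arXiv:1708.04970, 2017.

[17] M. Szegedy. The DLT priority sampling is essentially optimal. STOC, 2006.

[18] L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

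[19] K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.*, 2020.

[20] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

## Appendix A: Remarks and Proofs

**Proof of Remark 3.2.** For bi-Lipschitz $\phi$, extend $\phi^{-1}$ by Kirszbraun's theorem and discard any concatenated coordinates.

For the last claim, project the given decoder onto the unit ball and call the result $\psi_0$. Let $\psi(y)=\mathbb E\psi_0(y+s_0\xi)$ with $\xi$ standard Gaussian. By Jensen's inequality, $\psi\circ Z$ has error at most $\epsilon$. Moreover,
$$J_\psi(Z(x))=s_0^{-1}\,\mathbb E_\xi\big[(\psi_0(Z(x)+s_0\xi)-M(x))\,\xi^\top\big].$$
Bessel's inequality gives $\|J_\psi\circ Z\|\le\epsilon/s_0$, so the roughness is at most $(K\epsilon/s_0)^2$. ∎

**Proof of Lemma 3.4.** At almost every $x$, both $Z$ and $\hat h$ are differentiable. There, $|J_{\hat h}v|\le K|J_Zv|$ for all $v$, where $K$ is a local Lipschitz constant of $\psi$. This proves the first claim.

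For the second, let $\hat J$ be the finite-difference matrix. Since $J_Z$ has rank at most $k$, the Eckart–Young theorem gives $|\hat J(I-P)|\le|\hat J-J_Z|$. Hence $|J_{\hat h}(I-P)|\le2\operatorname{Lip}(\psi)\,|\hat J-J_Z|$. By dominated convergence, $\|\hat J-J_Z\|\le o(1)+2\sqrt m\,\epsilon_0/\delta$ as $\delta\to0$. ∎

**Proof of Theorem 3.6.** (a) Gaussian integration by parts gives
$$\mathbb E\langle F,J_{\hat h}\rangle=\mathbb E\langle F\operatorname{vec}Y,\hat h\rangle\ge w^2-\epsilon w,$$
because $\mathbb E\langle F\operatorname{vec}Y,M\rangle=w^2$ and $\|F\operatorname{vec}Y\|=w$. Since $J_{\hat h}=J_{\hat h}P$, the left side is at most $\|FP\|\sqrt R$. Thus $\mathbb E\hat q\ge(w-\epsilon)^2/R\ge1/\Lambda$. The summands of $\hat q$ lie in $[0,1]$, so the multiplicative Chernoff bound applies.

(b) View each row $f$ of $F$ as an $n\times D$ matrix. By isotropy, we may replace every $f$ by $fO$ for one independent Haar matrix $O$. Condition on everything except $O$. Then $\hat q$ is a fixed convex combination of variables $|P_0\operatorname{vec}(bV)|^2$. Here $P_0$ is a projection of rank at most $k$, $b$ is an $n\times n$ matrix with $|b|=1$, and $V$ is uniform among $n\times D$ matrices with orthonormal rows.

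A standard Gaussian $n\times D$ matrix factors as $\Gamma=(\Gamma\Gamma^\top)^{1/2}V$, with independent factors. By symmetry, $\mathbb E(\Gamma\Gamma^\top)^{1/2}=cI$. Gordon's theorem [20, Theorem 5.32] states that the expected least singular value of $\Gamma$ is at least $\sqrt D-\sqrt n$. Hence $c\ge\sqrt D-\sqrt n$.

The vector $P_0\operatorname{vec}(b\Gamma)$ is centered Gaussian with covariance at most $P_0$. So, for $0<\lambda<1/2$, Jensen's inequality gives
$$\mathbb Ee^{\lambda c^2|P_0\operatorname{vec}(bV)|^2}\le\mathbb Ee^{\lambda|P_0\operatorname{vec}(b\Gamma)|^2}\le(1-2\lambda)^{-k/2}.$$
By convexity, the same bound holds for $\mathbb Ee^{\lambda c^2\hat q}$. Flagging implies $c^2\hat q\ge tk$. Apply Markov's inequality with $1-2\lambda=1/t$.

(c) Take $\epsilon'$ slightly below $\epsilon$. Multiply each map $(1-\epsilon'/w)F_0Ox$ by one smooth radial cutoff of large radius. The resulting maps have a common error below $\epsilon$ and a common roughness arbitrarily close to $(w-\epsilon)^2$. Apply Theorem 3.10 to this family, with $k-8$ in place of $k$ and $C=\frac{k-8}DI$. ∎

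**Proof of Lemma 3.9.** The scores $\partial_i\log\varrho$ are orthogonal in $L^2(\varrho)$, each with norm $\pi/s=L$. Since $\partial_iSf(x)=-\mathbb E[f(x+z)\,\partial_i\log\varrho(z)]$, Bessel's inequality gives $|J_g|\le L$ for all $g\in\mathcal G$. As $\nabla\varrho$ is Lipschitz with compact support, the $J_g$ are also uniformly Lipschitz.

(a) The map $(J,C)\mapsto\operatorname{tr}(JC^{-1}J^\top)$ is jointly convex and $\mathcal G$ is convex, so $V_H$ is convex. For $A,A'\in\mathcal A$, we have $\bar A,\bar A'\succeq aI$. The resolvent identity then gives
$$|\mathcal E_{\bar A}(g)-\mathcal E_{\bar A'}(g)|\le(L/a)^2\|A-A'\|.$$
So $V_H$ is either identically infinite or $(L/a)^2$-Lipschitz. Both claims follow.

(b) Let $f$ be $\hat h$ followed by projection onto the unit ball. This does not increase the error, the roughness or the leakage. Put $g=Sf$, so that $J_g=SJ_f$.

For $z\in[-s,s]^m$, shifting $\nu$ by $z$ multiplies its density by at most $e^{ms/\sigma}\le e^\eta$. Hence
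$$\|g-f\|^2\le\mathbb E\int_0^1|J_f(x+tz)z|^2\,dt\le e^\eta s^2R\le\eta^2 .$$
So $\|g-M\|\le\epsilon+\eta$. Next, $\overline{SP}=S\bar P$, and Jensen's inequality gives
$$\mathcal E_{\overline{SP}}(g)\le e^\eta\mathcal E_{\bar P}(f)\le e^\eta\Big(\frac{\|J_fP\|^2}{1-\eta}+\frac{\|J_f(I-P)\|^2}{a}\Big)\le e^\eta\Big(\frac1{1-\eta}+\eta\Big)R .$$
For $\eta\le1/10$, this is at most $(1+4\eta)R$. ∎

The proof of Theorem 3.10 needs a way to make a vector sparse, one coordinate at a time, without bias and with small second moments.

**Lemma A.1.** *Let $r=k+2<m$ and $\theta>0$, and let $a_1,\dots,a_m\in(0,1)$ have sum at most $k$. There is a finite martingale in $\mathbb R^m$ that starts at $(1,\dots,1)$, and whose every step has at most two outcomes and moves along one coordinate axis. Its final value $\xi$ satisfies*
$$\mathbb E\xi_i^2\le1/a_i+\theta\ \text{ for all }i,\qquad \mathbb E\big[|\xi|^2;\ \xi\text{ has more than }r\text{ nonzero entries}\big]\le\theta .$$

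*Proof.* Let $\lambda_j=a_j/(1-a_j)$. Give coordinate $j$ an independent lifetime $T_j$ with $\Pr[T_j>t]=G_j(t):=\lambda_j/(\lambda_j+t)$. Let $U_i$ be the $r$-th largest lifetime among the coordinates $j\ne i$.

We first show that $\mathbb EU_i\le1$. In this argument, sums and products run over $j\ne i$. Summing over the coordinate that dies at time $t$ and the $r-1$ that outlive it, we find that $U_i$ has density
$$f(t)=\frac{t^{m-1-r}}{\prod_j(\lambda_j+t)}\sum_j\frac{c_j}{\lambda_j+t}$$
for some constants $c_j>0$. Let $G=\sum_jG_j$. The last factor of $f$ is decreasing, so $tf'/f\le G(t)-r$.

Put $\omega(t)=\big(\sum_ja_j/(\lambda_j+t)\big)^{-1}$. Direct calculation gives
$$t\omega'/\omega\le1,\qquad \omega(t)\,(G(t)-G(1))=1-t .$$
Since $G(1)\le k=r-2$, it follows that
$$(t\omega f)'\le\omega f\,(2+G(t)-r)\le\omega f\,(G(t)-G(1))=(1-t)f .$$
The function $t\omega f$ is nonnegative and vanishes at zero. So $\int_0^{t_0}(1-t)f\,dt\ge0$ for every $t_0$, and $\mathbb EU_i\le1$.

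Now fix $h>0$ and visit the coordinates cyclically. At the $l$-th visit to coordinate $i$, set $\xi_i=\mathbf 1[T_i>lh]/G_i(lh)$. Stop as soon as only $r$ entries are nonzero. This is a martingale in its own filtration, its steps have the required form, and it stops almost surely.

Fix $i$, and consider the run in which $T_i$ is replaced by $\infty$. Let $t_i$ be $h$ times its number of visits to $i$. Then $t_i$ is independent of $T_i$. Also $t_i\le U_i+h$, because this run has stopped by the end of sweep $\lceil U_i/h\rceil$. The true run agrees with it until coordinate $i$ is set to zero, so it ends with $\xi_i=\mathbf 1[T_i>t_i]/G_i(t_i)$. Therefore
$$\mathbb E\xi_i^2=1+\frac{\mathbb Et_i}{\lambda_i}\le\frac1{a_i}+\frac h{\lambda_i}.$$

The same argument applies to the process truncated after any fixed number of steps. So the martingale is bounded in $L^2$, hence converges in $L^2$, and its squared norms are uniformly integrable. Take $h$ small, and truncate late enough that the unfinished runs contribute at most $\theta$. ∎

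**Proof of Theorem 3.10.** If $m\le k+7$, let $Z^*$ output the real features and an integer label for the discrete part. Then $g$ can be decoded exactly, and $\mathcal E(g)\le\mathcal E_C(g)$.

So assume $m>k+7$, and put $r=k+2$. After scaling, $|g|\le1$ and $|J_g|\le L$ for all $g\in\mathcal F$, for some constant $L$. It suffices to obtain errors that tend to zero with $\theta$, uniformly in $g$. We write $\operatorname{lip}u(x)$ for the limit of the Lipschitz constants of $u$ on shrinking balls around $x$.

*Step 1: one cube.* Let $Q$ be an open cube, and suppose $C$ is constant. We construct a Lipschitz map $u:\mathbb R^m\to\mathbb R^m$ and a finite union $W\subset Q$ of disjoint open boxes with these properties:

- $|u(x)-x|\le\theta$, and $u$ is the identity outside a compact subset of $Q$.
- $u$ is affine with rank at most $r$ on each box of $W$.
- The following averages satisfy
$$\frac1{\operatorname{vol}Q}\int_QJ_uJ_u^\top\preceq C^{-1}+2\theta I,\qquad \frac1{\operatorname{vol}Q}\int_{Q\setminus W}(\operatorname{lip}u)^2\le2\theta. \tag{1}$$

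Work in an eigenbasis of $C$, and apply Lemma A.1 to its eigenvalues. Start from the identity map, and fill all but a small part of $Q$ with finitely many disjoint boxes aligned to this basis. We now follow the tree of the martingale.

Suppose $J_u=\operatorname{diag}(\xi)$ on a box, and the node $\xi$ has children $\xi+t_\pm e_i$ with probabilities $p_\pm$. Let $\varsigma$ be a continuous 1-periodic function with slope $t_\pm$ on intervals of length $p_\pm$. It exists because $p_+t_++p_-t_-=0$. Let $\chi$ be a smooth cutoff, compactly supported in the box and equal to one on a slightly smaller box. Add $e_i\,\chi(x)\,\varsigma(lx_i)/l$ to $u$, with $l$ large.

The smaller box splits into boxes on which $J_u$ is the diagonal matrix of a child, in proportions arbitrarily close to $p_\pm$. Elsewhere in the original box, $J_u$ is within $O(1/l)$ of the segment joining the two children. The map moves by $O(1/l)$.

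Repeat this down the finite tree. The Lipschitz constant of $u$ stays below a bound that depends only on the tree. The volume outside the leaf boxes can be made arbitrarily small. Let $W$ consist of the boxes whose leaf has at most $r$ nonzero entries. Lemma A.1 now gives (1).

*Step 2: the whole space.* Choose a large cube in each copy of $\mathbb R^m$, so that the complement of their union has small measure. Divide these cubes dyadically into small cubes $Q$. Apply Step 1 in each $Q$ to the Lebesgue average $C_Q$ of $C$, with a tolerance that tends to zero with the mesh. Let $u$ be the identity elsewhere.

On each $Q$, the functions $p$, $J_g$ and $J_g\circ u$ are constant up to $o(1)$, uniformly in $Q$ and $g$. Also $\int_Q|J_u|^2=O(\operatorname{vol}Q)$ by (1). Therefore
$$\int_Q|J_{g\circ u}|^2\,d\nu\le\int_Q\operatorname{tr}\big(J_gC_Q^{-1}J_g^\top\big)\,d\nu+o(\operatorname{vol}Q).$$
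By Lebesgue differentiation, $C_Q^{-1}\to C^{-1}$ almost everywhere and boundedly.

Summing over $Q$, we obtain a Lipschitz map $u:\mathcal X\to\mathcal X$ and a finite union $W$ of disjoint open boxes $W_j$. On each $W_j$, the map $u$ is affine with rank at most $r$. For all $g\in\mathcal F$,
$$|u(x)-x|\le\theta,\qquad \mathcal E(g\circ u)\le\mathcal E_C(g)+\theta,\qquad \int_{\mathcal X\setminus W}(\operatorname{lip}u)^2\,d\nu\le\theta. \tag{2}$$

On each box, $r$ numbers describe $u$. It remains to tell the decoder which box it is in, and to handle the complement of $W$.

*Step 3: an address.* Fix a mesh $\rho>0$. Let $c$ be the point of $2\rho\mathbb Z^m$ nearest to the real features of $x$, and let $y=(x-c)/\rho\in[-1,1]^m$. Let $\tau(x)$ be the third smallest of the numbers $|y_i|$. The function $\tau$ is periodic, $(1/\rho)$-Lipschitz and at most one. Where $\tau>0$, define $v(x)$ by keeping the discrete part of $x$ and setting
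$$v_i(x)=c_i+\rho\max\{-1,\min\{1,y_i/\tau\}\}.$$

If $|y_i|=1$, then $v_i=x_i$. So the definitions on adjacent cells agree, and $v$ is locally Lipschitz on $\{\tau>0\}$. At most two coordinates have $|y_i|<\tau$, so $v(x)$ lies on a two-dimensional face of the cell. Each of those coordinates has gradient at most $2/\tau$. Thus
$$|v(x)-x|\le\rho\sqrt m,\qquad |J_v|\le3/\tau\ \text{ almost everywhere}.$$
The set $\{\tau<t\}$ occupies at most a fraction $m^3t^3$ of a cell. Hence $\tau^{-2}$ has a finite cell average $c_m$, which depends only on $m$.

*Step 4: splicing.* Choose a compact set $U\subset W$ with $\int_{\mathcal X\setminus U}(\operatorname{lip}u)^2d\nu\le2\theta$. Choose Lipschitz functions $\chi_j:\mathcal X\to[0,1]$, compactly supported in $W_j$, whose sum $\chi$ equals one near $U$. Their supports are disjoint and compact. So there are a Lipschitz map $b:\mathcal X\to\mathbb R^r$ and affine maps $\iota_j$ with $u=\iota_j\circ b$ near the support of $\chi_j$.

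For $g\in\mathcal F$, put $f=g\circ u$, and define the Lipschitz map
$$\Psi(x',b')=f(x')+\sum_j\chi_j(x')\big(g(\iota_jb')-f(x')\big).$$
For small $\rho$, the function $\tilde f=\Psi(v,b)$ on $\{\tau>0\}$ satisfies
$$\tilde f=f\circ v+(\chi\circ v)(f-f\circ v).$$
In particular, $|\tilde f|\le1$, $|\tilde f-f|\le\theta$, and $\tilde f=f$ on $U$.

Let $l_\rho(x)$ be the Lipschitz constant of $u$ on the ball of radius $2\rho\sqrt m$ around $x$. Once $\rho\sqrt m\operatorname{Lip}(\chi)\le1$, the product rule gives
$$|J_{\tilde f}|\le|J_f|+|J_{f\circ v}|+|f-f\circ v|\operatorname{Lip}(\chi)\,|J_v|\le7L\,l_\rho/\tau. \tag{3}$$

Let $\kappa:\mathcal X\to[0,1]$ be 1-Lipschitz and compactly supported, with $\nu(\kappa\ne1)\le\theta$. For $\rho\le\rho_0$, we have $l_\rho\le l_{\rho_0}$. As $\rho\to0$, the periodic function $\tau^{-2}$ converges to $c_m$ when tested against bounded, compactly supported functions. Letting $\rho\to0$ and then $\rho_0\to0$, we can therefore fix $\rho$ so that
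$$\int_{\operatorname{supp}\kappa\setminus U}l_\rho^2\,\tau^{-2}\,d\nu\le3c_m\theta. \tag{4}$$

*Step 5: encoding.* Put $\zeta=\kappa\cdot\min\{1,(\tau/t-1)_+\}$. The second factor has gradient at most $1/(t\rho)$. Within $\operatorname{supp}\kappa$, it differs from one on a set of measure $O(t^3)$. Since $\rho$ is fixed, a small enough $t$ gives
$$\nu(\zeta\ne1)\le2\theta,\qquad \|\nabla\zeta\|^2\le2\theta .$$

Let $\Sigma$ be the union of the two-dimensional faces of all cells that meet $\operatorname{supp}\kappa$. This is a finite two-dimensional polyhedron. Triangulating it and placing its vertices in general position gives a piecewise linear embedding $e:\Sigma\to\mathbb R^5$. Both $e$ and its inverse are Lipschitz. Define
$$Z^*=\zeta\cdot(1,\ e\circ v,\ b)\in\mathbb R^{1+5+r}=\mathbb R^{k+8},$$
with value zero where $\zeta=0$. This map is Lipschitz, because $\tau\ge t$ on its compact support. None of its ingredients depends on $g$.

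Given $g$, extend $(e(x'),b')\mapsto\Psi(x',b')$ to a Lipschitz map $\tilde\Psi$ on $\mathbb R^{5+r}$. Define $\psi(z_0,z)=(2z_0-1)\tilde\Psi(z/z_0)$ for $z_0>1/2$, and $\psi=0$ otherwise. Then $\psi$ is locally Lipschitz, and $\psi\circ Z^*=(2\zeta-1)_+\tilde f$. By (2), (3) and (4),
$$\|\psi\circ Z^*-g\|\le L\theta+\theta+2\sqrt{2\theta},$$
$$\mathcal E(\psi\circ Z^*)^{1/2}\le(\mathcal E_C(g)+\theta)^{1/2}+7L\sqrt{3c_m\theta}+2\sqrt{2\theta}.$$
Since $\mathcal E_C$ is bounded on $\mathcal F$, the theorem follows. ∎

**Proof of Corollary 3.11.** Smooth each victim at an arbitrarily small scale $s$. As in Lemma 3.9(b), $\|SM-M\|^2\le e^{ms/\sigma}s^2R_0$ and $\mathcal E(SM)\le e^{ms/\sigma}R_0$. Apply Theorem 3.10 to these maps with $C=(k/m)I$. ∎

**Proof of Theorem 3.12.** The set $\mathcal G$ is compact in $C^1_{\rm loc}$, so the relation $A\in K_H$ is closed. The events below are therefore measurable for the completion of $\mu$. Each update replaces $A$ by the midpoint of two elements of $\mathcal A$, so $A$ stays in $\mathcal A$.

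(a) Condition on the past and on the replicas of the current round. Consider any $H\in\{M,H_1,\dots,H_N\}$ with $K_H\neq\emptyset$ that is not near. The summands in its test are independent, with mean $\langle B_H,SP-A\rangle_{L^2(\nu)}$.

Two matrices between $0$ and $I$ with trace at most $k$ are at squared distance at most $2k$. So each summand has absolute value at most $2k$ and second moment at most $2k\|B_H\|^2$. By Bernstein's inequality, the average differs from its mean by more than $\|B_H\|^2/4$ with probability at most $2e^{-\ell\gamma^2/(75k)}$. By the choice of $\ell$, with probability at least $1-\beta$ this happens in none of the at most $T(N+1)$ tests. We work on that event.

If a replica $H$ passes, then $\langle B_H,SP-A\rangle\ge\|B_H\|^2/2$. Hence
$$\|SP-A-B_H/2\|^2\le\|SP-A\|^2-\|B_H\|^2/4<\|SP-A\|^2-\gamma^2/4 .$$
Initially $\|SP-A\|^2\le k$. So there are fewer than $4k/\gamma^2$ updates, and some round stops.

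By Lemma 3.9(b), $SP\in K_M$. Since $A+B_M$ is the projection of $A$ onto this convex set, $\langle B_M,SP-A\rangle\ge\|B_M\|^2$. So in the final round, $M$ is near or passes. The statement about exact derivatives follows from Lemma 3.4.

(b) Condition on the suspect, which is independent of $M$. The loop does not use $M$ until it stops. In any round, given $A$ and the sampled pairs, the models $M,H_1,\dots,H_N$ are therefore i.i.d. So $M$ is the only one that passes with probability at most $1/(N+1)$. Summing over rounds, the probability of flagging because $M$ passes is at most $T/(N+1)\le\beta$.

It remains to bound the probability that $M$ is near the final field $A$. This field is independent of $M$, so we condition on it. The field $\bar A$ has trace at most $k$ and eigenvalues in $[a,1-\eta+a]\subset(0,1)$. Apply Theorem 3.10 with $C=\bar A$, $\mathcal F=\mathcal G$ and $\theta=\min\{\eta,\eta R/2\}$. This gives one model $Z^*$ of width $k+8$, which does not depend on $M$.

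If $M$ is near, Lemma 3.9(a) provides $g\in\mathcal G$ with $\|g-M\|\le\epsilon+\eta$ and $\mathcal E_{\bar A}(g)\le(1+5.5\eta)R$. Then $Z^*$ is an $(\epsilon+2\eta,(1+6\eta)R)$-surrogate of $M$. By Definition 3.3, this has probability at most $\alpha_{k+8}(\epsilon+2\eta,(1+6\eta)R)$.

(c) There are at most $T\ell$ queries. Substitute the definitions of $a$, $s$ and $L$ into $\gamma$. ∎
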